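# When Is a Group Equivariant Neural Process a Stochastic Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which symmetries a neural process can have while remaining *coherent*, meaning that its predictions obey Bayes' rule and do not depend on the order in which targets are generated. We consider a connected real algebraic group $G$ acting transitively on the inputs, and predictors whose densities are positive and continuous in the labels. Coherence is required only after a burn-in of a fixed number of generic context points. A predictor *learns* if its average excess log-loss vanishes on every continuous task, with unit Gaussian or softmax noise and a compactly supported, absolutely continuous design.

For real labels, a coherent equivariant predictor that learns exists if and only if the commutator subgroup of $G$ contains no *contraction*, that is, no nontrivial flow along which almost every input converges. The similarity, affine and Poincaré groups pass this test, and we construct their predictors as mixtures of Gaussian processes over the group. The projective and Möbius groups fail it: every coherent equivariant predictor then makes the same prediction at almost all targets. If the labels are finite, or there is no burn-in, or the predictor is continuous with Gaussian outputs, the criterion becomes compactness of the stabilizers. For finite labels without burn-in, this obstruction persists under any bounded dependence on order.

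## 1 Introduction

Symmetry is one of the most reliable inductive biases in machine learning. A model that commutes with a group of transformations treats every transformed copy of its data as it treats the original. In meta-learning, this idea has been applied to neural processes (NPs), which map a context set to a predictive distribution at each target (Garnelo et al., 2018). Gordon et al. (2020) made this map translation equivariant. Kawano et al. (2021) extended it to Lie groups with EquivCNP, and found that rotation–scale equivariance gives zero-shot generalization to digits of unseen sizes. It is natural to continue to similarities, affine maps and the homographies produced by a moving camera.

An NP is also meant to stand in for the posterior of a stochastic process. This has a testable meaning. If we predict one label, add it to the context and then predict a second, the joint density should not depend on which came first. We call such a predictor coherent. Trained NPs generally lack this property (Bruinsma et al., 2023). When the tasks come from a stationary prior, the defect is an approximation error, because the true posterior is both coherent and equivariant.

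For the similarity group, however, stationary priors on functions are trivial (Mumford & Gidas, 2001). This does not settle the matter, since an improper prior can have proper posteriors after a few observations. We therefore ask two questions: (1) for which groups can an NP be equivariant, coherent and able to learn? (2) what must be changed in the usual Gaussian NP to achieve this?

We answer both for connected real algebraic groups acting transitively, and for predictors with positive densities that are continuous in the labels. The actions fall into three classes. With compact stabilizers, stationary Gaussian processes suffice. With noncompact stabilizers but no contraction in the commutator subgroup, a coherent equivariant learner exists for real labels. It needs a burn-in, it cannot be continuous with Gaussian outputs, and it has no analogue for finite labels. In all remaining cases no such learner exists. The impossibility results assume nothing about the architecture and do not presuppose a prior.

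## 2 Related Work

### 2.1 Invariant Priors and Group Equivariance

Stationary Gaussian processes on compact homogeneous spaces and on symmetric spaces are developed by Azangulov et al. (2022; 2023). Improper priors underlie intrinsic random functions and splines (Matheron, 1973; Wahba, 1978). Priors that are invariant up to a constant factor go back at least to Hartigan (1964). Berger et al. (2001) showed that common improper priors on the length scale of a Gaussian process have improper posteriors. The argument of Mumford & Gidas (2001) is the closest predecessor of Theorem 2(a,b). It concerns proper priors and one group, whereas Theorem 1 decides the question for improper priors on every algebraic homogeneous space.

Our proofs adapt several classical ideas:

- the predictive description of exchangeability (Fortini et al., 2000) and the recovery of a σ-finite measure from conditional laws (Rényi, 1955);
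- the degeneration of projective maps (Furstenberg, 1976), the Mautner phenomenon (Moore, 1980) and the connectedness argument of van Dantzig & van der Waerden (1928);
- the characterization of normal laws by normal marginals and conditionals (Arnold et al., 1999).

The reduction of integrability to an inequality on a split torus is in the spirit of Benoist & Kobayashi (2015).

### 2.2 Family of Neural Processes

Equivariant NPs have been built from group convolutions, steerable fields, relative positions and diffusions (Kawano et al., 2021; Holderrieth et al., 2021; Huang et al., 2023; Mathieu et al., 2023). Holderrieth et al. (2021) and Ashman et al. (2024) show that the posterior map of a proper prior is equivariant exactly when the prior is invariant. These results start from a given prior and do not say which groups admit a useful one. Young (2026) characterizes the maps that NP architectures can represent, without imposing coherence. If coherence is dropped, large groups need not obstruct learning. For example, Biau et al. (2012) give an affine invariant regression estimate that is consistent under mild assumptions.

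## 3 Coherence Theorems

Let $G$ be the identity component of a real algebraic subgroup of $SL(D,\mathbb R)$. Let $\mathcal X=G\cdot o\subset\mathbb{RP}^{D-1}$ be an orbit of positive dimension that spans $\mathbb R^D$, and let $H$ be the stabilizer of $o$. By Chevalley's theorem, this covers every quotient of a connected real linear algebraic group by an algebraic subgroup, once the elements acting trivially are factored out. For example, affine groups act on $\mathbb R^d=\{[1:x]\}$ with $D=d+1$. The space $\mathcal X$ is a connected analytic manifold, and only scalar matrices act trivially on it.

The label space $\mathcal Y$ is either $\mathbb R$ or a finite set with at least two elements, with Lebesgue or counting measure $\nu$. Fix a probability measure $\lambda$ on $\mathcal X$ with a smooth positive density. "Almost every" refers to $\lambda$, $\nu$ and Haar measure. A *context* $Z$ is a finite multiset of pairs $z=(x,y)$. We write $+$ for multiset union, and $gZ$ for the context obtained by applying $g$ to the inputs.

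**Definition 1 (Predictor).** Fix an integer $k\ge0$, the *burn-in*, and a $G$-invariant Borel set $\Omega\subset\mathcal X^k$ of full measure. A context is *admissible* if some $k$ of its inputs form a tuple in $\Omega$. A *predictor* is a positive Borel function $p(y\mid x,Z)$, defined for admissible $Z$, that is a probability density in $y$ and is continuous in all labels. It is *continuous* if it is jointly continuous in inputs and labels. It is *Gaussian* if every $p(\cdot\mid x,Z)$ is a normal density.

For $k=0$, every context is admissible, including the empty one. We abbreviate $p(y\mid x,Z)$ as $p(z\mid Z)$.

**Definition 2 (Equivariance and Coherence).** A predictor is *equivariant* if $p(y\mid gx,gZ)=p(y\mid x,Z)$ for all $g\in G$. It is *coherent* if, for every admissible $Z$ and all $z,z'$,
$$p(z\mid Z)\,p(z'\mid Z+z)=p(z'\mid Z)\,p(z\mid Z+z').$$

For a coherent predictor, the autoregressive density $p(Z'\mid Z)$ of a list $Z'$ does not depend on its order. These densities define a stochastic process for each $Z$, and conditioning that process on $Z'$ gives the process attached to $Z+Z'$.

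A *task* is a continuous function $f$ on $\mathcal X$. Its label law $p_f(\cdot\mid x)$ is $\mathcal N(f(x),1)$ for real labels. For finite labels, $f$ takes values in $\mathbb R^{\mathcal Y}$ and the law is $\operatorname{softmax}f(x)$. A *design* is a compactly supported probability measure $\mu\ll\lambda$. Let $Z_j$ consist of the first $j$ independent observations from a task and a design.

**Definition 3 (Learning and Blindness).** A predictor *learns* if, for every task and design and almost every $Z_k$,
$$\frac1n\sum_{j=k}^{n}\mathbb E\Big[\mathrm{KL}\big(p_f(\cdot\mid x_{j+1})\,\|\,p(\cdot\mid x_{j+1},Z_j)\big)\,\Big|\,Z_k\Big]\to0.$$
It is *blind* if there are points $x\ne x'$ such that $p(\cdot\mid gx,Z)=p(\cdot\mid gx',Z)$ for almost every $g$ and almost every $Z$ of each size $n\ge k$.

**Definition 4 (Contraction).** A *contraction* is a one-parameter subgroup $(h_t)$ of $G$ that acts nontrivially and for which $h_tx$ converges in $\mathcal X$ as $t\to\infty$, for almost every $x$.

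**Theorem 1 (Coherence Theorem).** *For $\mathcal Y=\mathbb R$, the following conditions are equivalent:*

*(I) Some coherent equivariant predictor is not blind.*

*(II) Some continuous, coherent, equivariant predictor with burn-in $D$ learns.*

*(III) The commutator subgroup $[G,G]$ contains no contraction.*

**Theorem 2 (Restricted Predictors).** *Consider the following classes of predictors:*

*(a) those with finite $\mathcal Y$ and any burn-in;*

*(b) those with $\mathcal Y=\mathbb R$ and burn-in $0$;*

*(c) the continuous Gaussian predictors with any burn-in.*

*Each class contains a coherent equivariant predictor that learns if and only if $H$ is compact. If $H$ is not compact, every coherent equivariant predictor in (a) or (b) is blind.*

**Theorem 3 (Unbounded Order Dependence).** *Suppose that $\mathcal Y$ is finite and $H$ is not compact. Let $p$ be an equivariant predictor with burn-in $0$ that learns. Then, for every $L$, there is a finite labelled list whose autoregressive probability changes by a factor greater than $L$ when it is reordered.*

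The proofs are in the Supplementary Material. The main step of Theorem 1 is that a coherent equivariant predictor comes from a σ-finite prior, which $G$ multiplies by a character. A contraction pushes the prior toward degenerate functions. The character can compensate for this, but it is trivial on $[G,G]$.

## 4 Coherent Group Equivariant Neural Processes

We build each predictor from a positive function $q$ on admissible contexts, the *evidence*. We require that $\int q(Z+(x,y))\,\nu(dy)=q(Z)$, and that $q(gZ)/q(Z)$ depends only on $g$. Then
$$p(z\mid Z)=q(Z+z)/q(Z)$$
is coherent and equivariant.

### 4.1 Compact Stabilizers

Suppose that $H$ is compact. Choose a uniformly dense sequence $(\varphi_j)$ in $C_c(\mathcal X)$ and, using left Haar measure, put
$$\psi(x,x')=\sum_jc_j\int_G\varphi_j(g^{-1}x)\,\varphi_j(g^{-1}x')\,dg.\tag{1}$$
Each summand is continuous, invariant and bounded by its constant diagonal. For sufficiently small $c_j>0$, the same holds for $\psi$. We use the Gaussian process with covariance $\psi$ as a prior on $f$, with independent coordinates when $\mathcal Y$ is finite.

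### 4.2 Mixing over the Group

For noncompact $H$, the construction rests on the following lemma. We write $|g|$ for the operator norm, and from now on $dg$ denotes right Haar measure. Let $\Omega$ be the set of linearly independent $D$-tuples in $\mathcal X$. It has full measure by analyticity.

**Lemma 1.** *Assume (III). There are a continuous character $\chi:G\to\mathbb R_{>0}$, a continuous function $v:\mathcal X\to[0,\infty)$ and a number $b$ with $\int|g|^{-b}dg<\infty$, such that for every $c>0$,*
$$\chi(g)\exp\Big(-c\sum_{i=1}^Dv(gx_i)^2\Big)\le C\,|g|^{-b}\qquad(g\in G).$$
*The constant $C$ depends on $c$ and is locally bounded in $(x_1,\dots,x_D)\in\Omega$.*

Embed $\mathcal X$ in a Euclidean space and let $\psi$ be the RBF kernel there. It need not be invariant. For a context with inputs $\mathbf x$ and labels $\mathbf y$, define
$$q(Z)=\int_G\mathcal N\big(\mathbf y;\ v(g\mathbf x),\ \psi(g\mathbf x,g\mathbf x)+I\big)\,\chi(g)\,dg.\tag{2}$$
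The resulting predictor has three steps:

1. For each $g\in G$, run Gaussian process regression with mean $v$ and kernel $\psi$ on the context $gZ$, and predict at $gx$.
2. Weight this prediction by $\chi(g)$ times the marginal likelihood of $gZ$.
3. Return the normalized mixture.

For the affine group, everything is explicit. Write $gx=Ax+t$, take $v(x)=|x|^2$, and replace $\chi(g)\,dg$ by Lebesgue measure $dA\,dt$. Right multiplication by an affine map scales this measure by a constant. The integral converges as soon as the inputs affinely span $\mathbb R^d$, because $(A,t)\mapsto(Ax_i+t)_i$ is then an injective linear map.

## 5 Examples

| Action | Finite labels, no burn-in, or continuous Gaussian | Real labels with burn-in |
|---|---|---|
| $T(d)$ or $SE(d)$ on $\mathbb R^d$; $SO(d+1)$ on $S^d$ | yes | yes |
| $\mathbb R_{>0}\times SO(2)$ on $\mathbb R^2\setminus\{0\}$ | yes | yes |
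| Similarity or affine group on $\mathbb R^d$ | no | yes |
| Poincaré or Galilei group on spacetime | no | yes |
| Homographies of $\mathbb{RP}^d$; Möbius group on $S^d$ | no | no |

*Table 1: Existence of a coherent equivariant predictor that learns, for the identity component of each group.*

### 5.1 Groups That Scale a Volume

Suppose that each element of $G$ multiplies some smooth volume by a constant, as affine maps do. Then (III) holds. Indeed, $[G,G]$ preserves the volume. The points whose forward orbit stays in a given compact set form a forward invariant set of finite volume, so almost all of them are recurrent. A recurrent point with a convergent orbit is fixed. Hence a contraction in $[G,G]$ would fix almost every point, which is impossible.

### 5.2 Images and Cameras

The groups $T(2)$, $SE(2)$ and $\mathbb R_{>0}\times SO(2)$ used by Kawano et al. (2021) have compact stabilizers, the last on the punctured plane. Together they generate the similarity group, which does not.

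If $G$ is transitive on ordered pairs of distinct points, a blind predictor makes the same prediction at almost all targets, for almost every context. This applies to similarities of the plane. Thus, for images with finitely many grey levels, a coherent predictor that is equivariant to translations, rotations and scalings together cannot use the position of the pixel it predicts.

The projective and Möbius groups are also transitive on pairs. They equal their commutator subgroups and contain dilation flows, which are contractions. For them, the same conclusion holds even with real labels and any burn-in.

## 6 Discussion

On algebraic homogeneous spaces, the compatibility of equivariance with coherence is decided by the stabilizer and the commutator subgroup. The first class in Table 1 is exactly the class with a continuous, invariant, strictly positive definite kernel, which is the ingredient of the decomposition theorem of Kawano et al. (2021). Such a kernel is given by (1), and Lemma 6 excludes one for noncompact $H$. Beyond that class, a continuous coherent learner needs both a burn-in and non-Gaussian outputs.

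We have not treated nontransitive actions, actions on the labels, burn-ins that depend on the labels, or densities that are singular at tied labels. We also make no claim about the cost of evaluating (2). The growth rate of the order dependence in Theorem 3 remains open.

## References

- Arnold, Castillo and Sarabia. *Conditional Specification of Statistical Models*. Springer, 1999.
- Ashman, Diaconu, Weller, Bruinsma and Turner. Approximately equivariant neural processes. arXiv:2406.13488, 2024.
- Azangulov, Smolensky, Terenin and Borovitskiy. Stationary kernels and Gaussian processes on Lie groups and their homogeneous spaces I, II. arXiv:2208.14960, 2022; arXiv:2301.13088, 2023.
- Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 1998.
- Benoist and Kobayashi. Tempered reductive homogeneous spaces. *J. Eur. Math. Soc.*, 2015.
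- Berger, De Oliveira and Sansó. Objective Bayesian analysis of spatially correlated data. *JASA*, 2001.
- Biau, Devroye, Dujmović and Krzyżak. An affine invariant $k$-nearest neighbor regression estimate. arXiv:1201.0586, 2012.
- Bochnak, Coste and Roy. *Real Algebraic Geometry*. Springer, 1998.
- Borel. *Linear Algebraic Groups*, 2nd ed. Springer, 1991.
- Bruinsma et al. Autoregressive conditional neural processes. *ICLR*, 2023.
- Fortini, Ladelli and Regazzini. Exchangeability, predictive distributions and parametric models. *Sankhyā A*, 2000.
- Furstenberg. A note on Borel's density theorem. *Proc. AMS*, 1976.
- Garnelo et al. Conditional neural processes. *ICML*, 2018.
- Gordon et al. Convolutional conditional neural processes. *ICLR*, 2020.
- Hartigan. Invariant prior distributions. *Ann. Math. Statist.*, 1964.
- Holderrieth, Hutchinson and Teh. Equivariant learning of stochastic fields. *ICML*, 2021.
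- Huang et al. Practical equivariances via relational conditional neural processes. arXiv:2306.10915, 2023.
- Kawano, Kumagai, Sannai, Iwasawa and Matsuo. Group equivariant conditional neural processes. *ICLR*, 2021.
- Matheron. The intrinsic random functions and their applications. *Adv. Appl. Probab.*, 1973.
- Mathieu et al. Geometric neural diffusion processes. arXiv:2307.05431, 2023.
- Moore. The Mautner phenomenon for general unitary representations. *Pacific J. Math.*, 1980.
- Mumford and Gidas. Stochastic models for generic images. *Quart. Appl. Math.*, 2001.
- Rényi. On a new axiomatic theory of probability. *Acta Math. Acad. Sci. Hungar.*, 1955.
- van Dantzig and van der Waerden. Über metrisch homogene Räume. *Abh. Math. Sem. Univ. Hamburg*, 1928.
- Wahba. Improper priors, spline smoothing and the problem of guarding against model errors in regression. *JRSS B*, 1978.
- Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.

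# Supplementary Material

We use the following standard facts (Borel, 1991; Bochnak et al., 1998). Let $\mathfrak g$ be the Lie algebra of $G$, and let $\mathfrak a$ be the Lie algebra of a maximal $\mathbb R$-split torus in the algebraic stabilizer of $o$.

- **(F1)** Every $h\in H$ is a product of commuting elliptic, hyperbolic and unipotent elements of $H$. The hyperbolic factor is conjugate, within the algebraic stabilizer, to $e^A$ for some $A\in\mathfrak a$.
- **(F2)** If $H$ is not compact, it contains a one-parameter subgroup $e^{tA}$ with $A\neq0$ real-diagonalizable or nilpotent.
- **(F3)** A connected commutative complex linear algebraic group is the product of a torus and a vector group.
- **(F4)** The orbit $\mathcal X$ is embedded in projective space, and $\overline{\mathcal X}\setminus\mathcal X$ is a semialgebraic set of smaller dimension.

## A. Proof of Theorem 1

### A.1 (III) implies (II)

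We write $\tilde x$ for a unit vector representing $x\in\mathcal X$.

**Proof of Lemma 1.**

*Step 1: a cone of contractions.* Let $\alpha$ range over the weights of $\mathfrak a$ on $\mathbb R^D$, and let $\alpha_0$ be the weight of $\tilde o$. Put
$$r(A)=\max_\alpha\alpha(A)-\alpha_0(A),\qquad\mathcal C=\{A\in\mathfrak a:r(A)=0\}.$$
The set $\mathcal C$ is a closed convex cone. Since $\operatorname{tr}A=0$, it is generated by the compact convex set $\mathcal C_1=\mathcal C\cap\{\alpha_0=1\}$, which may be empty.

Each nonzero $A\in\mathcal C$ generates a contraction. To see this, let $P$ be the spectral projection onto the top eigenspace of $A$, so that $P\tilde o=\tilde o$. If $P\tilde x\ne0$, then $e^{tA}x\to[P\tilde x]\in\overline{\mathcal X}$. The set $\overline{\mathcal X}\setminus\mathcal X$ is invariant. By (F4), the limit therefore lies in $\mathcal X$ whenever $\mathbb RP\tilde x+\mathfrak gP\tilde x$ has dimension at least $\dim\mathcal X+1$. This rank condition holds at $x=o$, so by analyticity it holds almost everywhere.

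*Step 2: a character.* Let $\Lambda$ be the real span of the functions $\log|\gamma|$, where $\gamma$ is an algebraic character of the complex Zariski closure of $G$. Each $\ell\in\Lambda$ is a continuous homomorphism that vanishes on elliptic and unipotent elements. We also write $\ell$ for its differential.

Suppose that $A\in\mathfrak a$ is annihilated by $\Lambda$. Each $d\gamma(A)$ is an integer combination of eigenvalues of $A$, hence real, hence zero. By (F3), the image of $A$ in the abelianization lies in the Lie algebra of the torus, so this image vanishes. Thus $A\in[\mathfrak g,\mathfrak g]$ and $e^{tA}\in[G,G]$.

By (III) and Step 1, $\mathcal C_1$ is disjoint from the annihilator of $\Lambda$ in $\mathfrak a$. Separating the two sets gives $\ell\in\Lambda$ that is negative on $\mathcal C\setminus\{0\}$.

Put $\|A\|=\max_\alpha|\alpha(A)|$. By compactness, there is $\varepsilon>0$ such that every unit vector satisfies $\ell(A)\le-\varepsilon$ or $r(A)\ge\varepsilon$. After rescaling $\ell$, there is therefore $N$ such that
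$$\|A\|+\ell(A)\le N\,r(A)\qquad(A\in\mathfrak a).$$

*Step 3: a bound on $H$.* For $h\in H$, choose $A$ as in (F1). Then $\ell(h)=\ell(A)$ and $|h\tilde o|=e^{\alpha_0(A)}$. The spectral radius of $h$ is $e^{\alpha_0(A)+r(A)}$, so $e^{r(A)}\le|h|/|h\tilde o|$. Hence
$$|h|\,e^{\ell(h)}=\frac{|h|}{|h\tilde o|}\,e^{\alpha_0(A)+\ell(A)}\le\Big(\frac{|h|}{|h\tilde o|}\Big)^{N+1}.\tag{3}$$

*Step 4: a bound on $G$.* Choose a locally bounded map $s:\mathcal X\to G$ with $s(x)o=x$, and put
$$\beta(x)=\max\{|s(x)|,\ |s(x)^{-1}|,\ e^{|\ell(s(x))|}\}.$$
Choose a continuous $v\ge\log\beta$.

For $\mathbf x\in\Omega$, there is a locally bounded $\kappa(\mathbf x)$ with $|g|\le\kappa\max_i|g\tilde x_i|$ for all $g$. Given $g$, let $i$ attain the maximum, and set
$$h=s(gx_i)^{-1}g\,s(x_i)\in H,\qquad B=\beta(gx_i)\beta(x_i).$$
Then
$$|h|\le B|g|,\qquad|g|\le B|h|,\qquad e^{\ell(g)}\le Be^{\ell(h)},\qquad|h\tilde o|\ge|g|/(\kappa B).$$
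Inequality (3) now gives
$$|g|\,e^{\ell(g)}\le B^2(\kappa B^2)^{N+1}\le C(\mathbf x)\exp\big((2N+4)\max_iv(gx_i)\big).\tag{4}$$

*Step 5: integrability.* Let $U=\{g\in G:|g-I|<1/2\}$. If $|g'|\le R$ and $g\notin Ug'$, then $|g-g'|\ge R^{1-D}/2$, because $|g'^{-1}|\le R^{D-1}$. A packing bound shows that polynomially many right translates of $U$ cover $\{|g|\le R\}$. Hence $\int|g|^{-b}dg<\infty$ for large $b$.

Take $\chi=e^{b\ell}$ and raise (4) to the power $b$. The lemma follows because $e^{at-ct^2}$ is bounded in $t$ for every $a$. ∎

The next lemma is the standard information bound for Bayes mixtures (Barron, 1998).

**Lemma 2.** *Suppose that, given $Z_k$, the predictor is the Bayes predictor for the likelihood $p_{f'}$ and a probability measure $\Pi$ on functions $f'$. If $\Pi$ gives positive mass to every $L^2(\mu)$-ball around $f$, then the average in Definition 3 tends to zero.*

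*Proof.* For both likelihoods, $\mathrm{KL}(p_f(\cdot\mid x)\|p_{f'}(\cdot\mid x))\le|f(x)-f'(x)|^2/2$. Restrict the Bayes mixture to the ball $B_\varepsilon$ around $f$. The chain rule and Jensen's inequality bound the sum in Definition 3 by $-\log\Pi(B_\varepsilon)+(n+1)\varepsilon^2/2$. Divide by $n$, and let $n\to\infty$ and then $\varepsilon\to0$. ∎

Now consider (2) for an admissible context of size $n$. The covariance matrix lies between $I$ and $(n+1)I$, so the normal density is at most
$$\exp\Big(\frac{|\mathbf y|^2}{2(n+1)}-\frac{|v(g\mathbf x)|^2}{4(n+1)}\Big).$$
By Lemma 1 and dominated convergence, $q$ is finite, positive and continuous. Integrating out one label gives the evidence of the smaller context. Right invariance of $dg$ gives $q(aZ)=\chi(a)^{-1}q(Z)$. The predictor is therefore continuous, coherent and equivariant.

It is the Bayes predictor for $f'=(v+\xi)\circ g$, where $\xi$ is the Gaussian process with covariance $\psi$ and $g$ has the measure $\chi(g)\,dg$. Given $Z_D$, the posterior is a probability measure equivalent to this prior. The RBF process has continuous paths and full support in $C(K)$ for every compact $K$. Thus, for each $g$, the function $f'$ lies in any given $L^2(\mu)$-ball around $f$ with positive probability. Lemma 2 proves (II).

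### A.2 (II) implies (I)

Suppose that $p$ is blind at $x,x'$. Choose a task with $p_f(\cdot\mid x)\ne p_f(\cdot\mid x')$, and a design whose density is bounded below near both points. Draw $g$ from a continuous density supported near the identity. Then $gx$ and $gx'$ have bounded densities with respect to $\mu$, and the true label laws at these two points stay a fixed distance apart.

The two predictions agree, so the $\mu$-average total variation error is bounded below by a positive constant, for almost every context. By Pinsker's inequality, $p$ does not learn.

### A.3 The Prior of a Coherent Predictor

In this subsection, $\mathcal Y$ may be finite or real. Let $p$ be coherent and equivariant.

**Lemma 3.** *There are a positive Borel function $q$ on admissible contexts, continuous in the labels, and a homomorphism $\chi:G\to\mathbb R_{>0}$ such that*
$$q(Z+z)=q(Z)\,p(z\mid Z),\qquad q(gZ)=\chi(g)\,q(Z).$$

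*Proof.* Fix an admissible $Z^*$ and put $q(Z)=p(Z\mid Z^*)/p(Z^*\mid Z)$. Coherence gives
$$p(z\mid Z)\,p(Z^*\mid Z+z)=p(Z^*\mid Z)\,p(z\mid Z+Z^*),$$
which yields the first identity. The ratio of two solutions of that identity takes the same value at $Z$, at $Z+Z'$ and at $Z'$, so it is constant. By equivariance, $q(g\,\cdot)$ is a solution. It therefore equals $\chi(g)q$, and $\chi$ is multiplicative. ∎

Let $\Theta$ be the standard Borel space of probability measures on $\mathcal X\times\mathcal Y$ with first marginal $\lambda$. Write its elements as $\lambda(dx)\theta_x(dy)$, with $\theta_x$ jointly measurable in $(\theta,x)$. The element $\theta\circ g$ has conditional laws $\theta_{gx}$.

For a Borel function $U$ on $(\mathcal X\times\mathcal Y)^n$, let $F_U(\theta)$ be its expectation under $n$ independent draws from $\theta$. Then $F_UF_{U'}=F_{U\otimes U'}$, and the functions $F_U$ with bounded $U$ generate the σ-algebra of $\Theta$. Their integrals therefore determine a finite measure on $\Theta$. Integrals over $(\mathcal X\times\mathcal Y)^n$ are taken against $(\lambda\otimes\nu)^n$.

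On $(\mathcal X\times\mathcal Y)^k$, define
$$W=1_\Omega(\mathbf x)\,e^{-|\mathbf y|^2}/(1+q),$$
omitting the exponential for finite labels. Then $W$ is bounded and continuous in the labels, $\int Wq<\infty$, and $F_W>0$ everywhere.

**Lemma 4.** *There is a unique σ-finite measure $m$ on $\Theta$ such that*
$$\int F_U\,dm=\int Uq\qquad\text{for all }n\ge k\text{ and all Borel }U\ge0\text{ on }(\mathcal X\times\mathcal Y)^n.\tag{5}$$
*The image of $m$ under $\theta\mapsto\theta\circ g$ is $\chi(g)m$. If $k=0$ or $\mathcal Y$ is finite, then $m$ is finite and invariant.*

*Proof.* Let $U\ge0$ be bounded, with $\int Uq<\infty$. The densities $U(z_1,\dots,z_n)\,q(z_1,\dots,z_{n+j})$, for $j\ge0$, are consistent. They define a finite measure on sequences, under which $z_{n+1},z_{n+2},\dots$ are exchangeable and have independent inputs with law $\lambda$. By de Finetti's theorem, there is a finite measure $m_U$ on $\Theta$ with
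$$\int F_{U'}\,dm_U=\int(U\otimes U')\,q\qquad\text{for all bounded }U'.$$

Since $q$ is symmetric, the measures $F_Um_W$ and $F_Wm_U$ give the same integral to every $F_{U'}$. They are therefore equal. Put $m=m_W/F_W$. Then $F_Um=m_U$, and comparing total masses proves (5) for such $U$. The general case follows by monotone convergence from $\min(U,\,j\,W\otimes1)$. Uniqueness holds because (5) determines the finite measure $F_Wm$.

A change of variables shows that the image of $m$ under $\theta\mapsto\theta\circ g$ satisfies (5) with $q(g\,\cdot)=\chi(g)q$ in place of $q$. By uniqueness, this image is $\chi(g)m$.

If $k=0$, the total mass is $q(\varnothing)$. If $\mathcal Y$ is finite, the sum $\sum_{\mathbf y}q(\mathbf x,\mathbf y)$ does not change when inputs are added. It is therefore the same finite number for all $\mathbf x\in\Omega$, and this number is the total mass. A nonzero finite total mass forces $\chi=1$. ∎

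Fix a bounded metric $\delta$ for weak convergence of laws on $\mathcal Y$, and a probability measure $w$ on $G$ equivalent to Haar measure. Define
$$d_\theta(x,x')=\int_G\delta(\theta_{gx},\theta_{gx'})\,w(dg).$$

**Lemma 5.** *Each $d_\theta$ is a continuous pseudometric on $\mathcal X$. If $x\ne x'$ and $d_\theta(x,x')=0$ for $m$-almost every $\theta$, then $p$ is blind.*

*Proof.* If $x_n\to x$, we can write $x_n=a_nx$ with $a_n$ tending to the identity. Right translation of the measurable function $g\mapsto\theta_{gx}$ is continuous for convergence in measure. Hence $d_\theta(x_n,x)\to0$.

For the second claim, let $U\ge0$ be bounded with $\int Uq<\infty$. Let $\omega\ge0$ on $G$ and $\varphi\ge0$ on $\mathcal Y$ be bounded. The law of $gx$ under $w$ is absolutely continuous, so (5) gives
$$\iint F_U(\theta)\,\omega(g)\,\theta_{gx}(\varphi)\,w(dg)\,m(d\theta)=\iiint U(Z)\,q(Z)\,\omega(g)\,\varphi(y)\,p(y\mid gx,Z)\,\nu(dy)\,w(dg)\,dZ.$$
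The left side is unchanged when $x$ is replaced by $x'$. Since $U$, $\omega$ and $\varphi$ are arbitrary, $p$ is blind. ∎

### A.4 (I) implies (III)

Suppose that $(h_t)\subset[G,G]$ is a contraction, and let $p$ be any coherent equivariant predictor. We show that $p$ is blind.

Put $h=h_1$. This element acts nontrivially, since a convergent periodic orbit is constant. As $\chi(h)=1$, the map $T\theta=\theta\circ h$ preserves $m$.

Let $P$ be a probability measure equivalent to $m$, and let $P'$ be the law of $\theta\circ g$ under $P\otimes w$. By Lemma 4, $P'$ is also equivalent to $m$. Define
$$\Psi(\theta)=\int\delta(\theta_x,\theta_{hx})\,\lambda(dx).$$
By Fubini's theorem, the continuity of $d_\theta$ and bounded convergence,
$$\int\Psi\circ T^j\,dP'=\iint d_\theta(h^jx,h^{j+1}x)\,\lambda(dx)\,P(d\theta)\longrightarrow0.\tag{6}$$

Write $x_\infty=\lim_jh^jx$. For each $\theta$, the functions $(g,x)\mapsto\theta_{gh^jx}$ converge in measure to $\theta_{gx_\infty}$. Since $W$ is bounded and continuous in the labels, $F_W(\theta\circ g\circ h^j)$ converges in $P\otimes w$-probability. The limit is an average of $W$ over a product of label laws, so it is strictly positive. Consequently,
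$$\lim_{\eta\downarrow0}\ \limsup_j\ P'(F_W\circ T^j\le\eta)=0.\tag{7}$$

Suppose that $E=\{\Psi>\varepsilon,\ F_W>\varepsilon\}$ has positive measure for some $\varepsilon>0$. Let $E'=\{F_W>\eta\}$. Both sets have finite $m$-measure, because $F_W$ is integrable. For small $\eta$, (7) gives $\liminf_jP'(E\cap T^{-j}E')>0$. Since $P'\ll m$, it follows that
$$\liminf_j\ m(E\cap T^{-j}E')>0.$$
On the other hand, (6) and $m(E')<\infty$ give
$$m(E'\cap T^{-j}E)\to0.$$
By the mean ergodic theorem, the Cesàro limits of these two sequences are $\langle1_E,Q1_{E'}\rangle$ and $\langle1_{E'},Q1_E\rangle$, where $Q$ is the orthogonal projection onto the $T$-invariant functions in $L^2(m)$. The two limits are equal, which is a contradiction.

Thus $\Psi=0$ almost everywhere. The identity in (6) with $j=0$ shows that, for almost every $x$, we have $d_\theta(x,hx)=0$ for $m$-almost every $\theta$. Choose such an $x$ in the nonempty open set $\{hx\ne x\}$ and apply Lemma 5. ∎

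## B. Proof of Theorem 2

### B.1 Existence

Suppose that $H$ is compact. The reproducing kernel Hilbert space of (1) contains the functions
$$x\mapsto\int\varphi_j(g^{-1}x)\,u(g)\,dg,\qquad u\in C_c(G).$$
These approximate $\varphi_j$ uniformly as $u$ runs through an approximate identity. The space is therefore dense in $C(K)$ for each compact $K$. Hence a measurable version of the Gaussian process has full support in $L^2(\mu)$, and Lemma 2 applies.

The Bayes predictor is coherent and equivariant, with burn-in $0$. For real labels, it is also continuous and Gaussian. This gives the required predictor in all three classes.

For the rest of the Supplementary Material, $H$ is not compact.

### B.2 Collapsing Distinct Points

**Lemma 6.** *For every $r\ge2$, there are distinct points $u_1,\dots,u_r\in\mathcal X$, sequences $u_i^n\to u_i$ and elements $g_n\in G$ such that all the sequences $g_nu_i^n$ converge to one point of $\mathcal X$.*

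*Proof.* Take $h_t=e^{tA}$ from (F2). Every orbit of this flow converges in projective space. Fix a closed coordinate ball $B$ around $o$.

Suppose first that every neighbourhood of $o$ contains a point whose forward orbit leaves $B$. Choose connected neighbourhoods $B_n$ shrinking to $o$, and times $t_n$ with $h_{t_n}B_n\not\subset B$. The set $h_{t_n}B_n$ is connected and contains $o$. It therefore meets each of $r$ fixed concentric spheres in $B$. Choose $u_i^n$ in these intersections, pass to a convergent subsequence, and take $g_n=h_{-t_n}$.

Otherwise, all forward orbits from some neighbourhood of $o$ stay in $B$. By analyticity, this neighbourhood contains a point $x$ that is not fixed by the flow. Its orbit converges in $B$ and so is not periodic. Take $u_i^n=u_i=h_ix$ and $g_n=h_n$. ∎

### B.3 Classes (a) and (b)

**Lemma 7.** *Let $m$ be a finite measure on $\Theta$ whose image under every map $\theta\mapsto\theta\circ a$ is at most $Cm$, for a constant $C$. Then there are $x\ne x'$ with $d_\theta(x,x')=0$ for $m$-almost every $\theta$.*

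*Proof.* The function $\Delta=\int d_\theta\,m(d\theta)$ is continuous by bounded convergence. Fix $x,x'$ and put
$$\phi(g)=\int\delta(\theta_{gx},\theta_{gx'})\,m(d\theta).$$
For each $a$, the hypothesis gives $\phi(ag)\le C\phi(g)$ for almost every $g$. By Fubini's theorem, $\operatorname{ess\,sup}\phi\le C\operatorname{ess\,inf}\phi$. Since $\Delta(ax,ax')=\int\phi(ga)\,w(dg)$, we obtain
$$\Delta(x,x')\le C\,\Delta(ax,ax')\qquad\text{for all }a,x,x'.$$
Lemma 6 with $r=2$ now gives $\Delta(u_1,u_2)\le C\lim_n\Delta(g_nu_1^n,g_nu_2^n)=0$. ∎

In classes (a) and (b), the prior from Lemma 4 is finite and invariant. Lemmas 7 and 5 show that the predictor is blind. By Section A.2, it does not learn.

### B.4 Class (c)

**Lemma 8.** *For a coherent Gaussian predictor and an admissible $Z$, every autoregressive law $p(\cdot\mid Z)$ at fixed inputs is jointly normal.*

*Proof.* Let $J(y,y')$ be the joint density at two targets. By coherence, $-\log J$ is quadratic in each variable separately. Hence
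$$-\log J=a(y)y'^2+b(y)y'+c(y),$$
where $a,b,c$ are polynomials of degree at most two and $a>0$. The marginal of $y$ is normal, so $c-b^2/(4a)+\frac12\log a$ is a quadratic polynomial. Thus $\log a$ is a rational function, which forces $a$ to be constant. It follows that $b$ is affine.

Apply this with each point of an additional context $Z'$ placed last. The predictive variance given $Z+Z'$ does not depend on the labels of $Z'$, and the predictive mean is affine in each of them separately.

Consider the slope of the mean in a label $y_i$. Its square is at most the ratio of the predictive variances at the target and at $x_i$, both computed without $z_i$. These variances do not depend on the other labels of $Z'$. The slope is therefore a bounded polynomial in those labels, and so is constant. The mean is jointly affine, which proves the lemma. ∎

Suppose that $p$ is continuous, Gaussian, coherent and equivariant, and that it learns. Let $K_Z(x,x')$ be the covariance, given $Z$, of two separate observations at $x$ and $x'$. Averaging many repeated observations shows that $K_Z$ is positive semidefinite. It is the product of a predictive variance and the slope of a predictive mean, so it is continuous.

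If $Z'$ has inputs $\boldsymbol\xi$, Gaussian conditioning gives
$$K_{Z+Z'}(x,x')=K_Z(x,x')-K_Z(x,\boldsymbol\xi)\,S^{-1}K_Z(\boldsymbol\xi,x'),\tag{8}$$
where $S$ is the positive definite covariance matrix of the labels at $\boldsymbol\xi$.

Fix an admissible $Z$ of size $k$, and apply Lemma 6 with $r=k+2$. For a vector $c$ and a tuple $\mathbf u$, write $K_Z[c,\mathbf u]=\sum_{i,j}c_ic_jK_Z(u_i,u_j)$. Put $Z'=g_n^{-1}Z$. Choose a unit vector $c^n\in\mathbb R^r$ satisfying the $k+1$ linear conditions
$$\sum_ic_i^n=0,\qquad\sum_ic_i^nK_Z(u_i^n,\xi)=0\quad\text{for each input }\xi\text{ of }Z'.$$
Applying (8) in both orders, and then equivariance, we get
$$K_Z[c^n,\mathbf u^n]=K_{Z+Z'}[c^n,\mathbf u^n]\le K_{Z'}[c^n,\mathbf u^n]=K_Z[c^n,g_n\mathbf u^n]\longrightarrow0.$$
The limit holds because the points $g_nu_i^n$ merge and the coefficients sum to zero.

A limit point $c$ of $(c^n)$ is a unit vector with $K_Z[c,\mathbf u]=0$. By positive semidefiniteness, $\sum_ic_iK_Z(u_i,\cdot)=0$. The same argument applies to every translate $a\mathbf u$. The formula for a Gaussian conditional mean now gives the following statement.

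> $(*)$ For every admissible $Z$ of size $k$ and every $a\in G$, there is $c\ne0$ such that $\sum_ic_i\,\mathbb E[y\mid au_i,Z+Z']$ is the same for all contexts $Z'$.

Choose a design with positive density near all the $u_i$. Take the tasks $f_0=0$ and $f_1,\dots,f_r$, where $f_i$ equals $1$ near $u_i$ and $0$ near the other points. The laws of $Z_k$ under these tasks are equivalent. Hence one admissible $Z=Z_k$ satisfies the limit in Definition 3 for all of them.

For each task, there is then a sequence of extensions of $Z$ along which the predictive mean converges to that task $\mu$-almost everywhere. Choose $a$ near the identity so that every $au_i$ is a point of convergence for every task. By $(*)$, the number $\sum_ic_if_j(au_i)$ does not depend on $j$. It equals $0$ for $j=0$ and $c_j$ for $j\ge1$. Hence $c=0$, a contradiction. ∎

## C. Proof of Theorem 3

Let $P_n(z_1,\dots,z_n)$ be the autoregressive probability of the labels in the given order. Suppose that reordering changes it by a factor of at most $L$, for every $n$ and every list.

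For $N\ge n$, average $P_N$ over all orders and integrate out the last $N-n$ points against $\lambda\otimes\nu$. The result $q_n^N$ is symmetric and satisfies
$$L^{-1}P_n\le q_n^N\le LP_n.$$
Take weak-$*$ limits in $L^\infty$ along a diagonal subsequence. The limits $q_n$ obey the same bounds almost everywhere. They are the densities of an exchangeable sequence whose inputs are independent with law $\lambda$. Let $m$ be its de Finetti measure on $\Theta$.

The image of $m$ under $\theta\mapsto\theta\circ g$ generates a sequence with densities $q_n(g\,\cdot)$. By equivariance, $q_n(g\,\cdot)\le LP_n\le L^2q_n$. Since $\theta$ is the almost sure limit of the empirical measures, that image is at most $L^2m$. Lemma 7 gives $x\ne x'$ with $\theta_{gx}=\theta_{gx'}$ for almost every $(\theta,g)$.

Draw $g$ from a density supported so close to the identity that the laws of $gx$ and $gx'$ have disjoint compact supports $B$ and $B'$. Let $\mu$ be the equal mixture of these two laws. Fix a label $y_0$ and put
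$$s(u,y)=1_{\{y=y_0\}}\big(1_B(u)-1_{B'}(u)\big).$$
With design $\mu$, this statistic has mean zero under $m$-almost every $\theta$. Choose a task under which it has mean $2\varepsilon>0$.

Let $E_n$ be the event that the average of $s$ over $n$ observations exceeds $\varepsilon$. Its probability under the task tends to one. By Hoeffding's inequality and $P_n\le Lq_n$, its probability under the predictor is at most $Le^{-n\varepsilon^2/2}$.

The cumulative expected excess log-loss over $n$ observations is the Kullback–Leibler divergence between these two laws. By the data processing inequality, it is at least $(1-o(1))\,n\varepsilon^2/2$. Thus $p$ does not learn, contrary to the hypothesis. ∎
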